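# On the exact order of the variation of a data-based histogram with convex cells in three dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Take $n$ independent observations from a bounded density on the unit cube of $\mathbb R^3$. After seeing them, choose $k\le n$ disjoint convex cells having at most $r$ faces on the average, $6\le r\le\infty$. The cells need not fill the cube. We show that the largest total deviation of the cell counts from their theoretical values has expectation at most a constant times
$$\sqrt{nk}\,\bigl(1+\log\min(r,n/k)\bigr)^{3/4}.$$
This order is exact if the density is also bounded away from zero on the cube. In particular, the discrepancy of such a sample over all convex sets has exact order $n^{-1/2}(\log n)^{3/4}$.

AMS 2020 Subject classification: Primary 62G07. Secondary 60D05, 62G30.
Key Words: histogram, data-based, convex cell, isotrope discrepancy

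---

This paper determines how much the random error of a three-dimensional histogram can grow when the data are allowed to choose the shapes of its convex cells.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ and density $f$ on $I=[0,1]^3$. Write $\lambda$ for Lebesgue measure and $N(A)$ for the number of observations in $A$. Choose disjoint convex sets $\Delta_1,\dots,\Delta_k\subset I$, depending on the observations in any way, and let $\Delta_0$ be the rest of $I$. On each cell of positive volume put
$$f_n(x)=\frac{N(\Delta_i)}{n\lambda(\Delta_i)},\qquad q_n(x)=\frac{P(\Delta_i)}{\lambda(\Delta_i)},\qquad x\in\Delta_i . \tag{1}$$
The $L_1$ error of the histogram $f_n$ is at most the bias $\int|q_n-f|$ plus the variation $\int|f_n-q_n|$.

Chen and Rubin [4] control the variation on the line through their Lemma 1. It bounds $\sum_i|N(\Delta_i)-nP(\Delta_i)|$, for the worst choice of $k$ cells, by $C\sqrt{nk}$ in the mean. Chen, Davis and Rubin [3] prove bounds of this kind in the plane and in other dimensions, for rectangles whose sides are comparable. As stated in [4], the lemma does not mention the shape of the cells. We ask how its constant depends on the number of faces a cell may have. For $k$ cells with $r$ faces each, the counting method of Lugosi and Nobel [11] gives the order $\sqrt{nkr\log n}$. We shall see that in $\mathbb R^3$ the constant grows like $(\log r)^{3/4}$ until $r$ reaches $n/k$, and then stops growing.

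The case of one convex cell with no restriction on its faces is the classical problem of the isotrope discrepancy, and dimension three is critical for it. For a uniform sample in $[0,1]^d$ this discrepancy has order $n^{-1/2}$ if $d=2$ (Bolthausen [1]). It has order $n^{-2/(d+1)}$ if $d\ge4$ (see Schmidt [13], Stute [15], and Kur, Dagan and Rakhlin [9]). For $d=3$, Dudley [6] showed that a logarithmic factor must be attached to $n^{-1/2}$. The best upper bound known to us is $n^{-1/2}\log n$, which follows by chaining from the entropy estimate of Bronshtein [2]. For the related class of lower layers in the plane, the exponent $3/4$ is due to Shor [14], Leighton and Shor [10], and Rhee and Talagrand [12]; see also Dudley [7].

Our main result uses the notation (2)–(4). For a convex $\Delta\subset I$, let $r(\Delta)$ be the least number of closed half-spaces whose intersection with $I$ is a set $\Pi$ with $\operatorname{int}\Pi\subset\Delta\subset\Pi$. If there is no such finite family, $r(\Delta)=\infty$. Put
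$$D(A)=N(A)-nP(A), \tag{2}$$
$$V_n(k,r)=\sup\Bigl\{\sum_{i=1}^k|D(\Delta_i)| :\ \Delta_i\subset I\text{ convex and disjoint},\ \sum_{i=1}^k r(\Delta_i)\le kr\Bigr\}, \tag{3}$$
$$\ell(x)=1+\log x,\qquad L=\ell\bigl(\min(r,n/k)\bigr). \tag{4}$$
The value $r=\infty$ allows all convex cells. The probability space is taken to be complete, so that suprema such as (3) are measurable. The letters $c$ and $C$ denote positive constants that depend at most on the number $M$ below and may change from line to line.

**Theorem 1:**

Let $1\le k\le n$ and $6\le r\le\infty$.

(A) If $f\le M$, then
$$E\,V_n(k,r)\le C\sqrt{nk}\;L^{3/4}. \tag{5}$$

(B) If $1/M\le f\le M$ on $I$, then
$$E\,V_n(k,r)\ge c\sqrt{nk}\;L^{3/4}. \tag{6}$$

Two geometric facts lie behind (A). First, adding a ball to two convex sets cannot decrease the volume of their symmetric difference, and it gives both of them bounded curvature. This places all convex sets in one ellipsoid of a Hilbert space, where Talagrand's proof of the Leighton–Shor theorem ([16], Chapter 4) can be followed. Second, the rough positions and shapes of $k$ disjoint convex sets of volume about $1/k$ can be described with $O(k)$ bits, however thin the sets are. Part (B) adapts the constructions of Dudley [6] and Shor [14], and we claim no novelty for its method.

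We use the following three known results. Here $B$ is the closed unit ball of $\mathbb R^3$.

*Brackets* (Bronshtein [2]; see also [7]). For $0<\varepsilon\le1$ there is a family of at most $e^{C/\varepsilon}$ compact convex subsets of $B$ such that every convex $\Delta\subset B$ satisfies $K^-\subset\Delta\subset K^+$ and $\lambda(K^+\setminus K^-)\le\varepsilon$ for two members $K^\pm$.

*The ellipsoid theorem* (Talagrand [16], Section 4.1). There are sets $S_j\subset\ell^2$, $j\ge0$, with $\#S_j\le2^{2^j}$, such that
$$\sum_{j\ge0}4^j\operatorname{dist}(t,S_j)^2\le C\quad\text{whenever}\quad\sum_{i\ge1}i^2t_i^2\le1 . \tag{7}$$

*Chaining with Bernstein's inequality* ([16], Section 2.2). Let $T$ be a finite class of sets, and let $T_j\subset T$ be nonempty with $\#T_j\le2^{2^j}$. Put $d(K,K')^2=nP(K\triangle K')$. Then
$$E\max_{K\in T}|D(K)|\le C\Bigl(\max_{K\in T}\sqrt{nP(K)}+\max_{K\in T}\sum_{j\ge0}2^{j/2}d(K,T_j)+\log\#T\Bigr). \tag{8}$$

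The proof of Theorem 1 rests on four lemmas. Write $\rho(K,K')=\lambda(K\triangle K')$.

**Lemma 1:**

Let $T$ be a finite family of nonempty compact convex subsets of $B$. There are $T_j\subset T$ with $\#T_j\le2^{2^j}$ such that
$$\sum_{j\ge0}4^j\rho(K,T_j)^2\le C\qquad\text{for all }K\in T. \tag{9}$$

Proof:

We pass to outer parallel bodies, a device related to those used for entropy bounds in [2] and [5]. We first show that
$$\rho(K,K')\le\rho(K+2B,\ K'+2B). \tag{10}$$
The function $\delta(x)=\operatorname{dist}(x,K)$ is convex, and off $K$ it has a gradient of length one. For $x\notin K$ put $\Theta(x)=x+2\nabla\delta(x)$. Then $\delta(\Theta(x))=\delta(x)+2$, so $\Theta$ maps $K'\setminus K$ into $(K'+2B)\setminus(K+2B)$.

The gradient of a convex function is monotone, so $|\Theta(x)-\Theta(y)|\ge|x-y|$. Thus the inverse of $\Theta$ is 1-Lipschitz and cannot increase volume. Hence
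$$\lambda(K'\setminus K)\le\lambda\bigl((K'+2B)\setminus(K+2B)\bigr).$$
Exchanging $K$ and $K'$ and adding gives (10).

Let $g_K(y)=\inf\{s>0:y\in s(K+2B)\}$. Since $B\subset K+2B\subset3B$, this function is convex and 1-Lipschitz, and it lies between $1/3$ and $1$ on the unit sphere $S^2$. Polar coordinates and (10) give
$$\rho(K,K')\le\frac13\int_{S^2}|g_K^{-3}-g_{K'}^{-3}|\le C\,\|g_K-g_{K'}\|_{L_2(S^2)}. \tag{11}$$

The set $K+2B$ is the union of the balls $x+2B$, $x\in K$. Therefore
$$g_K(y)=\min_{x\in K}\frac{\sqrt{\langle x,y\rangle^2+(4-|x|^2)|y|^2}-\langle x,y\rangle}{4-|x|^2}.$$
The functions under the minimum have uniformly bounded second derivatives on $|y|\ge1/4$. Consequently
$$0\le g_K(y+h)+g_K(y-h)-2g_K(y)\le C|h|^2\qquad(|y|\ge1/2,\ |h|\le1/4).$$
The lower bound is convexity, and the upper bound follows by using the $x$ that is optimal at $y$. So $\nabla g_K$ is Lipschitz near $S^2$, uniformly in $K$, and the spherical Laplacian of $g_K$ is bounded by $C$.

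Let $t(K)=(t_i)$ be the coefficients of $g_K$ in an orthonormal basis of spherical harmonics, listed by increasing degree. If the $i$th harmonic has degree $p$, its eigenvalue is $-p(p+1)$, and $i\le(p+1)^2\le2(1+p(p+1))$. Parseval's identity gives $\sum i^2t_i^2\le C$.

After rescaling, (7) therefore applies to every $t(K)$. For each $s\in S_j$, put into $T_j$ one $K'\in T$ for which $t(K')$ is nearest to $s$. Then $\operatorname{dist}(t(K),t(T_j))\le2\operatorname{dist}(t(K),S_j)$ for all $K\in T$, and (11) gives (9). q.e.d.

**Lemma 2:**

Let $f\le M$ and $6\le r\le\infty$. Let $G$ be an ellipsoid and $m\ge\max(1,n\lambda(G))$. Then
$$E\sup\{|D(\Delta)|:\ \Delta\subset G\cap I\text{ convex},\ r(\Delta)\le r\}\le C\sqrt m\;\ell(\min(r,m))^{3/4}. \tag{12}$$

Proof:

Apply an affine map that takes $G$ to $B$. In the new coordinates $nP(A)\le Cm\lambda(A)$. We shall choose a family $T$ of compact convex subsets of $B$, with $\log\#T\le C\sqrt m$, that brackets every admissible $\Delta$ to within volume $m^{-1/2}$. Then
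$$|D(\Delta)|\le\max_{K\in T}|D(K)|+C\sqrt m .$$
The empty set can be omitted from this maximum. By (8), it is enough to find sets $T_j$ with
$$\sum_{j\ge0}\bigl(2^j\rho(K,T_j)\bigr)^{1/2}\le C\,\ell(\min(r,m))^{3/4}\qquad(K\in T). \tag{13}$$
For the sets of Lemma 1, Hölder's inequality gives
$$\sum_{j<J}\bigl(2^j\rho(K,T_j)\bigr)^{1/2}\le J^{3/4}\Bigl(\sum_j4^j\rho(K,T_j)^2\Bigr)^{1/4}\le CJ^{3/4}. \tag{14}$$

Suppose $r>m^{1/4}$. Take Bronshtein's family with $\varepsilon=m^{-1/2}$. There is a $J\le C\ell(m)$ with $\#T\le2^{2^J}$. Use Lemma 1 for $j<J$, and put $T_j=T$ for $j\ge J$. Since $\ell(m)\le4\ell(\min(r,m))$, (13) follows from (14).

Suppose $r\le m^{1/4}$. For $0<\eta\le1$, a grid of normals and offsets provides $(C/\eta)^3$ closed half-spaces with the following property. For every closed half-space $H$, two of them satisfy
$$B\cap H^-\subset\operatorname{int}H,\qquad B\cap H\subset H^+,\qquad\lambda\bigl((B\cap H^+)\setminus H^-\bigr)\le\eta .$$
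Counting the faces of $I$, an admissible $\Delta$ is described by at most $r+6$ half-spaces. Taking $\eta=\varepsilon/(r+6)$, we obtain brackets of volume $\varepsilon$ from at most $(Cr/\varepsilon)^{6r}$ sets. Each of these sets is the intersection of $B$ with at most $r+6$ half-spaces. Let $T$ be this family for $\varepsilon=m^{-1/2}$. Then $\log\#T\le C\sqrt m$.

Use Lemma 1 for $j<J=\lceil2\log_2r\rceil$. For $j\ge J$, the count just made applies to the members of $T$ themselves. It gives $T_j\subset T$ with $\#T_j\le2^{2^j}$ and
$$\rho(K,T_j)\le Cr\,2^{-2^j/(6r)}\le C\,2^{j/2}\,2^{-2^{j/2}/6}.$$
These indices contribute at most $C$ to (13), and (14) bounds the rest. q.e.d.

**Lemma 3:**

Let $0<v\le1$, and let $u$ be a positive integer with $uv\le2$. There is a list of at most
$$\bigl(C/(uv)\bigr)^{53u} \tag{15}$$
systems $(G_1,\dots,G_u)$ of ellipsoids, each ellipsoid of volume at most $300v$, with the following property. Any $u$ disjoint convex subsets of $I$ with volumes in $(v/2,v]$ can be numbered so that $\Delta_i\subset G_i$, $1\le i\le u$, for some system of the list.

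Proof:

Write $sG$ for the dilate of an ellipsoid $G$ about its center, and call $\frac12G$ its core. Say that two ellipsoids are *close* if the core of each lies in the interior of the other. This relation is affine invariant.

Write an ellipsoid as $x+AB$ with $A$ symmetric and positive definite, which takes nine parameters. Two ellipsoids whose semi-axes are all at least $\sigma$ are close whenever
$$|x-x'|+\|A-A'\|<\sigma/2. \tag{16}$$
Let $\mathcal N$ be a maximal family of ellipsoids in $I$ of volume $v/54$, no two of which are close. By (16) it is finite.

Let $\Delta\subset I$ be convex with volume in $(v/2,v]$. By John's theorem there is an ellipsoid $G_0$ with $G_0\subset\overline\Delta\subset3G_0$. Shrinking it to volume $v/54$ gives $G'$ with $G'\subset\overline\Delta\subset12G'$. Some $G\in\mathcal N$ is close to $G'$, and then
$$\tfrac12G\subset\Delta\subset25G,\qquad\lambda(25G)\le300v .$$
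Join two members of $\mathcal N$ by an edge if their cores meet. Disjoint cells give distinct, nonadjacent vertices. So it suffices to bound by (15) the number of independent sets of size $u$ in this graph.

We first show that large subgraphs have vertices of large degree. Fix $G\in\mathcal N$ and $s\ge1$, and use affine coordinates in which the core of $G$ is $B$. Suppose the core of $G'\in\mathcal N$ covers at least the fraction $1/s$ of $B$. Its semi-axes are then at least $c/s$. Their product is one, so they are at most $Cs^2$, and its center is within $Cs^2$ of the origin. By (16) there are at most $Cs^{27}$ such $G'$.

In the original coordinates, the $i$th largest overlap of a core with the core of $G$ therefore has volume at most $Cv\,i^{-1/27}$. Now let $S\subset\mathcal N$ have $t$ members. Let $q$ be the largest number of cores from $S$ that meet one core from $S$, itself included. The Cauchy–Schwarz inequality on $I$ gives
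$$(ctv)^2\le\sum_{G,G'\in S}\lambda(\tfrac12G\cap\tfrac12G')\le Ctv\,q^{26/27}.$$
Hence
$$q\ge c\,(tv)^{27/26}. \tag{17}$$

We now remove vertices of largest degree, in the manner of Kleitman and Winston [8]. Fix $0<z\le1$. Let $W(S)$ be the sum of $z^{\#A}$ over the independent sets $A\subset S$, and put
$$x(t)=\min\{z,\ C_1(tv)^{-53/52}\}.$$
We claim that, for a large absolute constant $C_1\ge1$,
$$\log W(S)\le\sum_{i=1}^{\#S}x(i). \tag{18}$$

This is clear for the empty set. Let $\#S=t\ge1$ and $x=x(t)$. Split $W(S)$ according to whether $A$ contains a vertex that attains $q$. Since $x(\cdot)$ is nonincreasing, the induction hypothesis gives
$$W(S)\le\bigl(e^{-x}+ze^{-qx}\bigr)\exp\sum_{i=1}^tx(i).$$
The first factor is at most one provided that $ze^{-(q-1)x}\le x$. This is evident if $x=z$. Otherwise $x=C_1(tv)^{-53/52}<1$, so $tv>1$. Then (17) gives
$$ze^{-(q-1)x}\le\exp\bigl(1-cC_1(tv)^{1/52}\bigr)\le x$$
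when $C_1$ is large. This proves (18).

It follows that $\log W(\mathcal N)\le\int_0^\infty x(t)\,dt\le Cz^{1/53}/v$. The number of independent sets of size $u$ is at most $z^{-u}W(\mathcal N)$. Taking $z=(uv/2)^{53}$ gives (15). q.e.d.

The last lemma is a standard form of the martingale Bernstein inequality.

**Lemma 4:**

Suppose $Z=Z(X_1,\dots,X_n)$ changes by at most 2 when one observation is moved. Suppose also that it does not change when an observation is moved within the complement of a fixed set $U$. If $nP(U)\le\sigma^2$, then
$$E\,e^{\theta(Z-EZ)}\le e^{4\theta^2\sigma^2}\qquad(|\theta|\le1/2). \tag{19}$$
For at most $e^H$ such variables, each with its own set $U$,
$$E\max(Z-EZ)\le4\sigma\sqrt H+4H. \tag{20}$$

Proof:

Given the earlier observations, the $i$th martingale difference of $Z$ is a function of $X_i$. It has mean zero and oscillation at most 2, and it is constant off $U$. Its conditional variance is thus at most $4P(U)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get (19). The left side of (20) is then at most $H/\theta+4\theta\sigma^2$, and we minimize over $0<\theta\le1/2$. q.e.d.

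**Proof of Theorem 1:**

For $v=1,\frac12,\frac14,\dots$, say that a cell has class $v$ if its volume lies in $(v/2,v]$. Part (A) follows by adding the bounds of (I)–(III), which treat the cells according to their volumes. Part (B) is proved in (IV) and (V).

(I)

A convex set of volume zero lies in a plane, and almost surely no plane contains four observations. So these cells contribute at most $3k\le3\sqrt{nk}$ to (3).

(II)

Fix a class $v\ge1/n$. It contains at most $k_v=min(k,2/v)$ cells. Put $r_v=kr/k_v$. To each cell of the class attach the least integer $a_i\ge1$ with $r(\Delta_i)\le a_ir_v$, taking $a_i=1$ if $r=\infty$. Then $\sum a_i\le2k_v$, so there are at most $4^{k_v}$ possible sequences $(a_i)$.

Fix the number $u\le k_v$ of cells, a system from Lemma 3, and a sequence $(a_i)$. The number of these choices is at most $e^H$, where
$$H=Ck_v\log\bigl(C/(k_vv)\bigr).$$
For one choice, let $Z$ be the supremum of $\sum_{i\le u}|D(\Delta_i)|$ over disjoint convex $\Delta_i\subset G_i\cap I$ with $r(\Delta_i)\le a_ir_v$. We have $\ell(ax)\le a\ell(x)$ for $a,x\ge1$, so Lemma 2 gives
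$$EZ\le Ck_v\sqrt{nv}\;\ell(\min(r_v,nv))^{3/4}.$$
Because the cells are disjoint, Lemma 4 applies with $U=\bigcup G_i$ and $\sigma^2=Cnk_vv$. The largest possible contribution of class $v$ therefore has expectation at most
$$C\Bigl(k_v\sqrt{nv}\;\ell(\min(r_v,nv))^{3/4}+\sqrt{nk_vvH}+H\Bigr). \tag{21}$$

Put $\tau=kv$. If $\tau\ge2$, then
$$k_v=2k/\tau,\qquad H\le Ck/\tau,\qquad\ell(\min(r_v,nv))\le L+\log\tau .$$
If $\tau<2$, then
$$k_v=k,\qquad H=Ck\log(C/\tau),\qquad\ell(\min(r_v,nv))\le2L,$$
and also $k\le\sqrt{nk\tau}$, because $nv\ge1$. In both cases (21) is at most
$$C\sqrt{nk}\;L^{3/4}\,\min(\tau,1/\tau)^{1/2}\,(1+|\log\tau|).$$
The values of $\tau$ form a geometric progression. The sum over all classes $v\ge1/n$ is thus at most $C\sqrt{nk}\,L^{3/4}$.

(III)

For the cells of the classes $v<1/n$ we have $\sum nP(\Delta_i)\le Mk$. It remains to bound the number of observations they contain.

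Put $w=nv<1$, and let $u\le k$. The union of a system from Lemma 3 contains a binomial number of observations, with mean at most $300Muw$. Let $s\ge300Me^2u$. By Lemma 3 and Chernoff's bound, the probability that some $u$ disjoint cells of class $v$ contain at least $s$ observations is at most
$$\Bigl(\frac{Cn}{uw}\Bigr)^{53u}\Bigl(\frac we\Bigr)^s=\Bigl(\frac{Cnw}{u}\Bigr)^{53u}w^{s-106u}e^{-s}\le\exp\bigl(C_2\sqrt{nkw}\bigr)\,w^{s-106u}e^{-s}. \tag{22}$$
The last step uses $\log x\le\sqrt x$.

Take $s=C_3u+C_2\sqrt{nkw}+y$, where $y\ge0$ and $C_3=\max(107,300Me^2)$. Then (22) is at most $we^{-u-y}$. The values of $w$ form a geometric progression below one, so the sum of these bounds over all $u$ and $w$ is at most $2e^{-y}$.

A family of $k$ cells uses at most $k$ classes. Hence, with probability at least $1-2e^{-y}$, in every admissible family the cells of the classes $v<1/n$ contain at most
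$$C_3k+C\sqrt{nk}+ky$$
observations. Integration over $y$ bounds their expected contribution by $C\sqrt{nk}$. This proves (A).

(IV)

Now let $1/M\le f\le M$ and $m=n/k$. Cut $I$ into $k$ parallel slabs of equal volume. It suffices to find in each slab a random convex cell $\Delta$ with $r(\Delta)\le r$ and
$$E|D(\Delta)|\ge c\sqrt m\,L^{3/4}. \tag{23}$$

The second and fourth moments of the binomial distribution, with Hölder's inequality, give for a fixed set $A$
$$E\,D(A)^+=\tfrac12E|D(A)|\ge c\sqrt{nP(A)}, \tag{24}$$
provided $nP(A)\ge1/(2M)$ and $P(A)\le1-1/(2M)$. If $\min(r,m)$ is bounded by a constant, a fixed half of the slab satisfies (23). So we may assume that $\min(r,m)$ exceeds any given constant depending on $M$.

Rescale the slab to the unit cube, so that $m\lambda/M\le nP\le Mm\lambda$ there. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^2$ such that $0\le\varphi\le1$, $\|\nabla^2\varphi\|\le1$, and $\nabla^2\varphi$ is 1-Lipschitz. Here $\nabla^2$ is the Hessian and the norm is the Frobenius norm. Let $b\ge2$ be a large integer and $\gamma$ a small positive number, both to be fixed below. Put
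$$J=\bigl\lfloor\tfrac1{10}\log_b\min(r,m)\bigr\rfloor,\qquad a=\gamma/\sqrt J .$$
At level $j=1,\dots,J$, divide $[0,1]^2$ into squares $Q$ of side $b^{-j}$ with lower left corners $x_Q$. Define
$$\varphi_Q(x)=ab^{-2j}\varphi\bigl(b^j(x-x_Q)\bigr).$$

We construct functions $h_j=h_0+\psi_j$, starting from $h_0(x)=(3-|x|^2)/4$ and $\psi_0=0$. Call a square $Q$ of level $j$ *active* if $\|\nabla^2\psi_{j-1}\|\le1/4$ throughout $Q$, and put
$$A_Q=\{(x,y):x\in Q,\ h_{j-1}(x)<y\le h_{j-1}(x)+\varphi_Q(x)\}.$$
To obtain $\psi_j$, add to $\psi_{j-1}$ the functions $\varphi_Q$ for those active $Q$ with $D(A_Q)>0$.

If $\gamma\le1/4$, then $\|\nabla^2\psi_j\|\le1/2$ and $0\le\psi_j\le1/4$ for all $j$. So $h_j$ is concave, and $K_j=\{(x,y):x\in[0,1]^2,\ 0\le y\le h_j(x)\}$ is a convex subset of the cube. Moreover
$$D(K_j)-D(K_{j-1})=\sum_{Q\text{ active}}D(A_Q)^+ . \tag{25}$$

We check that at least half of the squares are active, whatever choices were made earlier. The matrix function $F_i=\nabla^2(\psi_i-\psi_{i-1})$ is bounded by $a$ and has Lipschitz constant at most $ab^i$. It has integral zero on each square of level $i$. Hence
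$$\Bigl|\int\langle F_i,F_{i'}\rangle\Bigr|\le\sqrt2\,a^2b^{-|i-i'|},\qquad\text{and so}\qquad\int\|\nabla^2\psi_{j-1}\|^2\le5a^2J=5\gamma^2 .$$
On a square of level $j$, the oscillation of $\nabla^2\psi_{j-1}$ is at most $2a$. Fix $\gamma=1/30$. Then $\|\nabla^2\psi_{j-1}\|\ge1/8$ throughout each inactive square. The inactive squares thus have total area at most $320\gamma^2<1/2$.

Put $\mu=mab^{-4j}\int\varphi$. This is at least one, because $b^J\le m^{1/10}$ and $m$ is large. Consider one *fixed* possible value of $\psi_{j-1}$. The sets $A_Q$ are then nonrandom and disjoint, and $\mu/M\le nP(A_Q)\le M\mu$. By (24), the sum in (25) has mean at least $2c_1b^{2j}\sqrt\mu$.

Apply (19) with $\sigma^2=Mb^{2j}\mu$ and $\theta=-c/\sqrt\mu$. The sum is below $c_1b^{2j}\sqrt\mu$ with probability at most $\exp(-c_2b^{2j})$, where $c_1$ and $c_2$ do not depend on $b$. There are at most $2^{2b^{2j-2}}$ possible values of $\psi_{j-1}$. Fix $b$ so large that
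$$2^{2b^{2j-2}}\exp(-c_2b^{2j})\le1/2\qquad\text{for all }j\ge1 .$$
Then, with probability at least $1/2$, the actual increment (25) is at least $c_1b^{2j}\sqrt\mu=c\sqrt{ma}$. It is never negative, and $ED(K_0)=0$. Therefore
$$E\,D(K_J)\ge cJ\sqrt{ma}\ge c\sqrt m\,J^{3/4}. \tag{26}$$
Since $J\ge cL$, this proves (23) when $r=\infty$.

(V)

Let $r<\infty$ and $t=\lfloor\sqrt{r-2}\rfloor$. Replace $h_J$ by the minimum of its tangent planes at the centers of a $t\times t$ grid of squares. The part of the slab below this function is a polytope $\Pi\supset K_J$ with $r(\Pi)\le t^2+2\le r$. The Hessian of $h_J$ is bounded, so $nP(\Pi\setminus K_J)\le Cm/r$.

The set $\Pi\setminus K_J$ has at most $e^H$ possible values, where $H=2b^{2J}\le2\min(r,m)^{1/5}$. Applying (20) to the variables $-D(\cdot)$ of these sets, we find
$$E\,D(\Pi)\ge E\,D(K_J)-C\bigl(\sqrt{mH/r}+H\bigr)\ge\sqrt m\,\bigl(cJ^{3/4}-C\bigr).$$
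As $\min(r,m)$ is large, (23) follows. Removing the walls between slabs from the cells makes them disjoint and almost surely changes no count. This proves (B). q.e.d.

Theorem 1 also determines the almost sure behavior.

**Corollary 1:** Let $1/M\le f\le M$ on $I$. For any sequence of integers $1\le k_n\le n$,
$$V_n(k_n,\infty)\big/E\,V_n(k_n,\infty)\to1\quad\text{a.s.}$$
In particular, almost surely for all large $n$,
$$c\,\frac{(\log n)^{3/4}}{\sqrt n}\le\sup_{\Delta\text{ convex}}\Bigl|\frac{N(\Delta)}n-P(\Delta)\Bigr|\le C\,\frac{(\log n)^{3/4}}{\sqrt n}. \tag{27}$$

Proof:

Moving one observation changes $V_n$ by at most 2. By the bounded differences inequality and (6), the ratio differs from one by more than $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2k_nL^{3/2})$. Considering $k_n\le\sqrt n$ and $k_n>\sqrt n$ separately, we see that $k_nL^{3/2}\ge c(\log n)^{3/2}$. The Borel–Cantelli lemma applies. q.e.d.

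**Corollary 2:** Let $f\le M$, $1\le k\le n$ and $6\le r\le\infty$. Every data-based histogram (1) with $\sum_{i=1}^kr(\Delta_i)\le kr$ satisfies
$$E\int|f_n-q_n|\le C\sqrt{k/n}\;L^{3/4}. \tag{28}$$
For the uniform density, some such histogram has $E\int|f_n-f|\ge c\sqrt{k/n}\,L^{3/4}$.

Proof:

Since $D(I)=0$, we have $|D(\Delta_0)|\le\sum_{i\ge1}|D(\Delta_i)|$. So the integral in (28) is at most $2V_n(k,r)/n$. For the uniform density $q_n=f$ almost everywhere, and the cells constructed in (IV) and (V) have positive volume. q.e.d.

**Corollary 3:** Let $f\le M$, and suppose that $k\le n$ data-based convex cells partition $I$, as Voronoi cells and the leaves of a tree of oblique cuts do. Then
$$E\int|f_n-q_n|\le C\sqrt{k/n}\;\bigl(1+\log\min(k,n/k)\bigr)^{3/4}. \tag{29}$$

Proof:

Separate $\Delta_i$ from each of the other cells by a plane. The resulting half-spaces cut out of $I$ a polytope containing $\Delta_i$. Its interior meets no other cell, and so lies in $\Delta_i$. Hence $r(\Delta_i)\le k-1$, and Corollary 2 applies with $r=\max(k,6)$. q.e.d.

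We close with a limitation. The convex cells in the lower bound leave a nonconvex remainder $\Delta_0$, so we have not shown that (29) is sharp. Whether the logarithm can be dropped when the convex cells must fill the cube is left open.

**REFERENCES**

[1] Bolthausen, E. (1978) Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. Z. Wahrsch. Verw. Gebiete 43, 173–181.

[2] Bronshtein, E. M. (1976) ε-entropy of convex sets and functions. Siberian Math. J. 17, 393–398.

[3] Chen, J., Davis, B. and Rubin, H. (1986) How non-uniform can a uniform sample be: a histogram approach. Probab. Theory Related Fields 73, 245–254.

[4] Chen, J. and Rubin, H. (1984) On the consistency property of the data-based histogram density estimator. Technical Report 84-11, Department of Statistics, Purdue University.

[5] Dudley, R. M. (1974) Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236.

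[6] Dudley, R. M. (1982) Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrsch. Verw. Gebiete 61, 355–368.

[7] Dudley, R. M. (2014) Uniform Central Limit Theorems, 2nd ed. Cambridge University Press.

[8] Kleitman, D. J. and Winston, K. J. (1982) On the number of graphs without 4-cycles. Discrete Math. 41, 167–172.

[9] Kur, G., Dagan, Y. and Rakhlin, A. (2019) Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[10] Leighton, T. and Shor, P. (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica 9, 161–187.

[11] Lugosi, G. and Nobel, A. (1996) Consistency of data-driven histogram methods for density estimation and classification. Ann. Statist. 24, 687–706.

[12] Rhee, W. T. and Talagrand, M. (1988) Exact bounds for the stochastic upward matching problem. Trans. Amer. Math. Soc. 307, 109–125.

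[13] Schmidt, W. M. (1975) Irregularities of distribution IX. Acta Arith. 27, 385–396.

[14] Shor, P. W. (1986) The average-case analysis of some on-line algorithms for bin packing. Combinatorica 6, 179–200.

[15] Stute, W. (1977) Convergence rates for the isotrope discrepancy. Ann. Probability 5, 707–723.

[16] Talagrand, M. (2014) Upper and Lower Bounds for Stochastic Processes. Springer, Heidelberg.
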